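# Estimation of Monotone Multi-Index Models without Sparsity or Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** A monotone multi-index model applies an unknown coordinate-wise monotone function to $k$ unknown nonnegative linear combinations of $d$ covariates. We show that every bounded model of this kind can be estimated to squared error $\epsilon$ in time $(d/\epsilon)^{O(k/\epsilon^2)}$, provided only that the covariates are independent. Their distributions may be arbitrary and unknown, the index vectors may be dense, and the transfer function may be discontinuous. For every $k\ge2$, the exponent $k/\epsilon^2$ is optimal up to a constant. The guarantee rests on an extension of Peres's theorem on weighted majority. Resampling each covariate with probability $\delta$ changes a $[0,1]$-valued model by at most $8\sqrt{k\delta}$ in expectation, and this is sharp in both $k$ and $\delta$.

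## 1 Introduction

Consider a regression function $x\mapsto f(\beta^Tx)$, where $\beta$ is a $d\times k$ matrix of *index vectors* and $f:\mathbb R^k\to\mathbb R$ is a *transfer function*. When $f$ is coordinate-wise monotone, this is the *monotone multi-index* (MMI) model of Gamarnik and Gaudio [12], who studied it with nonnegative $\beta$ and independent covariates. They proved that $O(\log d)$ samples suffice for any fixed accuracy, under several further hypotheses. The matrix $\beta$ has a constant number of nonzero rows. The function $f$ is Lipschitz and twice differentiable, with positive definite expected Hessian. The covariates are bounded and have a known smooth density. Their estimator solves a semidefinite program and a family of integer programs. They left open efficient computation, the non-sparse case, and the role of nonnegativity.

We show that monotonicity, nonnegativity and independence are enough by themselves. For fixed $k$ and fixed accuracy, they give an estimator that runs in time polynomial in $d$. We also determine the degree of this polynomial up to a constant factor.

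For $k=1$, efficient estimators for monotone Lipschitz transfer functions go back to [15, 16]. Recent algorithms for general multi-index models assume Gaussian [8] or log-concave [9] covariates, together with regularity of the model. The treatment of monotone multi-index bandits in [7] uses Lipschitz continuity and inverse-regression conditions to recover the indices. If the index structure is ignored, monotone functions can be learned under product distributions [6, 14], but the cost is exponential in $\sqrt d$. Biau [2] avoids this cost on the uniform cube by bounding the total influence, which in our model can be of order $\sqrt d$ even for $k=1$.

The work closest to our method concerns noise stability. Benjamini, Kalai and Schramm [1] proved that halfspaces are uniformly noise stable, and Peres [23] obtained the sharp order $\sqrt\delta$. A union bound gives $O(k\sqrt\delta)$ for functions of $k$ halfspaces [19], also under arbitrary product distributions [4]. Kane [17] obtained $O(\sqrt{\delta\log k})$ for intersections of halfspaces. The functions in these results read one bit from each index, whereas a monotone transfer function may use each index to unlimited precision. We know of no earlier dimension-free noise bound for this class under general product distributions, even for $k=2$.

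### 1.1 Notation

For $x,y\in\mathbb R^k$, write $x\preceq y$ if $x_j\le y_j$ for all $j$. A function $f$ is *monotone* if $x\preceq y$ implies $f(x)\le f(y)$. All functions are Borel. The positive part $x^+$ and the minimum $x\wedge y$ are taken coordinate-wise, and $x_{-i}$ is $x$ with coordinate $i$ deleted. Norms and inner products of functions are those of $L_2$ under the law of the covariate vector $X$. The letter $c$ denotes positive absolute constants that may change from line to line. Constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute.

For $\delta\in(0,1]$, form $\tilde X$ from $X$ by replacing each coordinate, independently with probability $\delta$, by an independent copy. The *noise sensitivity* of $F$ is
$$\mathrm{NS}_\delta(F)\triangleq\mathbb E\,|F(X)-F(\tilde X)|.$$
For $g:\{0,1\}^d\to\mathbb R$ and uniform $\xi\in\{0,1\}^d$, let $\hat g(i)\triangleq\mathbb E[g(\xi)(2\xi_i-1)]$. Bessel's inequality gives $\sum_i\hat g(i)^2\le\mathrm{Var}(g)$.

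### 1.2 The Model

For $1\le s\le d$, let $\mathcal F_{d,k,s}$ be the class of functions $F(x)=f(\beta^Tx)$, where $f:\mathbb R^k\to[0,1]$ is monotone and $\beta\in[0,\infty)^{d\times k}$ has at most $s$ nonzero rows. Taking $s=d$ imposes no sparsity. We observe independent copies of a pair $(X,Y)\in\mathbb R^d\times[0,1]$ such that
$$X_1,\dots,X_d\text{ are independent},\qquad \mathbb E[Y\mid X]=F^\star(X),\qquad F^\star\in\mathcal F_{d,k,s}.\tag{1}$$
The laws of the $X_i$ are unknown and may differ. They need not have densities or moments. The model of [12] is a special case, after an affine rescaling of $Y$.

**Remark 1.** None of the three assumptions can simply be removed. The form $e(x)=\sum_i2^{-i}x_i$ is injective on $\{0,1\}^d$. Without monotonicity, every function on the cube is therefore a single-index model. Without nonnegativity, every function on the cube is a monotone function of $(e(x),-e(x))$, since these points are pairwise incomparable. Without independence, $X$ may be uniform on the middle layer of the cube, where every function is monotone in the two nonnegative forms $\sum_ix_i\pm e(x)$. In each case, estimation requires exponentially many samples in $d$.

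### 1.3 Outline

Section 2 bounds the effect of a fixed shift on a monotone function of a random sum of nonnegative vectors. Section 3 deduces noise stability. Noise stability implies that $F^\star$ is close to a sum of low-order interactions, and Section 4 fits such a sum by least squares, without estimating $\beta$. Section 5 proves the lower bounds, and Section 6 lists open questions. Proofs of the auxiliary lemmas are in Section 7.

### 1.4 Contributions

Our estimation guarantee is as follows.

**Theorem 1.** *Let $0<\epsilon\le1/2$. There is an algorithm that, given $k$, $s$, $\epsilon$ and*
$$n=(s/\epsilon)^{O(k/\epsilon^2)}+O\big(s^2\epsilon^{-2}\log(2d)\big)$$
*samples from model (1), returns $\hat F$ with $\mathbb E\|\hat F-F^\star\|_2^2\le\epsilon$. It uses $(s/\epsilon)^{O(k/\epsilon^2)}+O(ds^2\epsilon^{-2}\log(2d))$ arithmetic operations and comparisons.*

For constant $k$, $s$ and $\epsilon$, this gives the $O(\log d)$ sample size of [12] in time $O(d\log d)$, with none of their analytic hypotheses. For $s=d$, it gives a polynomial-time estimator at every fixed $k$ and $\epsilon$. The key result behind it is the following.

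**Theorem 2.** *If $X$ has independent coordinates, then every $F\in\mathcal F_{d,k,d}$ satisfies*
$$\mathrm{NS}_\delta(F)\le8\sqrt{k\delta}\qquad\text{for all }\delta\in(0,1].$$
*Conversely, for every $k$ and $\delta$ there are $d$ and $F\in\mathcal F_{d,k,d}$ with $\mathrm{NS}_\delta(F)\ge c\min\{1,\sqrt{k\delta}\}$ under the uniform distribution on $\{-1,1\}^d$.*

The exponent in Theorem 1 cannot be improved, either statistically or computationally. For the computational statement we use the *statistical query* model [18]. An algorithm with tolerance $\tau$ adaptively chooses functions $\phi$ with values in $[-1,1]$, and receives $\mathbb E\,\phi(X,Y)$ up to an adversarial error of at most $\tau$.

**Theorem 3.** *There are absolute constants $c,\epsilon_0>0$ such that the following hold for all $k\ge2$ and $0<\epsilon\le\epsilon_0$.*

*(a) Let $d\ge s\ge(k/\epsilon)^4$. There is $p\in(0,1)$ such that, for i.i.d. Bernoulli$(p)$ covariates and $Y=F^\star(X)$, any estimator with $\mathbb E\|\hat F-F^\star\|_2^2\le\epsilon$ for all $F^\star\in\mathcal F_{d,k,s}$ needs at least $s^{ck/\epsilon^2}$ samples.*

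*(b) Let $d\ge(k/\epsilon)^8$, $X\sim\mathcal N(0,I_d)$ and $Y\in\{0,1\}$. Any statistical query algorithm with tolerance $d^{-ck/\epsilon^2}$ that achieves $\|\hat F-F^\star\|_2^2\le\epsilon$ with probability $2/3$ for all $F^\star\in\mathcal F_{d,k,d}$ needs at least $\exp(d^{1/3})$ queries.*

In particular, for $k\ge2$, $\epsilon\le\epsilon_0$ and $d\ge(k/\epsilon)^4$, the worst-case sample complexity and running time of the non-sparse model are both $d^{\Theta(k/\epsilon^2)}$.

## 2 A Shift Inequality

The standard proof of Peres's theorem merges randomly signed variables into blocks. A halfspace is then increasing or decreasing in each block. This fails for $k\ge2$, because one block can raise one index while lowering another. We instead dominate the effect of the noise by a nonnegative shift of the indices, and bound the effect of that shift.

For $a\in[0,\infty)^k$, let
$$\Phi(a)\triangleq\Big(\sum_{j:\,a_j>0}(1+a_j)^2\Big)^{1/2}.$$

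**Lemma 1.** *Let $v_1,\dots,v_d,a\in[0,\infty)^k$ and $m>0$. Suppose that $\sum_i\min\{v_{ij},1\}^2\ge m$ for every $j$ with $a_j>0$. Let $S=\sum_i\xi_iv_i$, where $\xi$ is uniform on $\{0,1\}^d$. Then every monotone $f:\mathbb R^k\to[0,1]$ satisfies*
$$\mathbb E[f(S+a)-f(S)]\le\sqrt{5/m}\;\Phi(a).$$

For $k=1$, this recovers the Erdős–Littlewood–Offord inequality [11] up to a constant. O'Donnell, Servedio and Tan [22] proved a multidimensional version for boundaries of orthants, allowing signed weights. Lemma 1 requires nonnegative weights, but applies to every increasing set.

The idea is to set one bit to $0$ in $f(S+a)$ and to $1$ in $f(S)$. This absorbs part of the shift, at the cost of two Fourier coefficients. Bessel's inequality shows that for some bit the resulting drop in $\Phi$ covers the cost.

*Proof.* Write $u_{ij}=\min\{v_{ij},1\}$ and fix $\mu>0$. We prove the following by induction on $d$, simultaneously for all $v_i$, $a$ and $f$:
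$$\text{if }\sum_iu_{ij}^2\ge\mu+a_j\text{ whenever }a_j>0,\quad\text{then}\quad\mathbb E[f(S+a)-f(S)]\le\frac{2\Phi(a)}{\sqrt\mu}.\tag{2}$$
The claim is trivial when $a=0$, and the hypothesis forces $a=0$ when $d=0$. Assume $d\ge1$ and $a\ne0$.

Let $g(\xi)=f(S+a)$, $h(\xi)=f(S)$ and $b_i=\hat g(i)+\hat h(i)$. Since $g+h$ takes values in $[0,2]$,
$$\sum_ib_i^2\le\mathrm{Var}(g+h)\le1.\tag{3}$$
Put $S_i=S-\xi_iv_i$ and $a^{(i)}=(a-v_i)^+$. We have $\mathbb E[g\mid\xi_i=0]=\mathbb Eg-\hat g(i)$ and $\mathbb E[h\mid\xi_i=1]=\mathbb Eh+\hat h(i)$. Since $a\preceq v_i+a^{(i)}$,
$$\begin{aligned}\mathbb Eg-\mathbb Eh&=b_i+\mathbb E[f(S_i+a)-f(S_i+v_i)]\\&\le b_i+\mathbb E[f(v_i+S_i+a^{(i)})-f(v_i+S_i)].\end{aligned}$$
If $a^{(i)}_j>0$, then $a^{(i)}_j=a_j-v_{ij}$, and $u_{ij}^2\le v_{ij}$ gives $\sum_{l\ne i}u_{lj}^2\ge\mu+a_j^{(i)}$. The induction hypothesis therefore applies to the remaining $d-1$ vectors, the shift $a^{(i)}$ and the function $f(v_i+\cdot)$. With $\Delta_i=\Phi(a)-\Phi(a^{(i)})\ge0$, it yields
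$$\mathbb Eg-\mathbb Eh\le\frac{2\Phi(a)}{\sqrt\mu}+b_i-\frac{2\Delta_i}{\sqrt\mu}\qquad\text{for every }i.\tag{4}$$

We next bound $\Delta_i$ from below. Let $w_j=(1+a_j)\mathbf 1\{a_j>0\}$, and define $w^{(i)}_j$ from $a^{(i)}$ in the same way. If $a_j>0$, then $w_j-w_j^{(i)}$ equals either $v_{ij}$ or $w_j$, and both are at least $u_{ij}$. Hence $w_j^2-(w_j^{(i)})^2\ge w_ju_{ij}$ for all $j$, and
$$\Delta_i\ge\frac{\Phi(a)^2-\Phi(a^{(i)})^2}{2\Phi(a)}\ge\frac{\sum_jw_ju_{ij}}{2\Phi(a)}.$$
All terms are nonnegative, so we may discard the cross terms when squaring:
$$\sum_i\Delta_i^2\ge\frac{\sum_jw_j^2\sum_iu_{ij}^2}{4\Phi(a)^2}\ge\frac\mu4.$$
Comparing with (3), some $i$ satisfies $b_i\le2\Delta_i/\sqrt\mu$. Using this $i$ in (4) proves (2).

The lemma is trivial if $5\Phi(a)^2\ge m$. Otherwise $a_j\le\Phi(a)^2\le m/5$ for all $j$, and (2) with $\mu=4m/5$ gives the result. ∎

## 3 Noise Stability

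We prove the upper bound in Theorem 2 here, and its sharpness in Section 5. The reduction to the cube is a standard symmetrization (compare [4]). The separation of large and small weights is familiar from the study of halfspaces (see, e.g., [22]).

*Proof of the upper bound in Theorem 2.* We may assume $\sqrt{k\delta}\le1/8$. Let $m=1/\delta$.

*Reduction to the cube.* Let $X'$ be an independent copy of $X$, and condition on the unordered pairs $\{X_i,X'_i\}$. We can then write $X_i=\min\{X_i,X_i'\}+\xi_i|X_i-X_i'|$ with independent uniform bits $\xi_i$. Replacing $X_i$ by $X_i'$ amounts to flipping $\xi_i$. Let $v_i\in[0,\infty)^k$ be the $i$th row of $\beta$ multiplied by $|X_i-X_i'|$. After translating $f$, we have
$$F(X)=g(\xi)\triangleq f\Big(\sum_i\xi_iv_i\Big).$$
Let $T\subseteq[d]$ contain each element independently with probability $\delta$, and let $\xi^{\oplus T}$ be $\xi$ with the bits in $T$ flipped. It suffices to show that $\mathbb E|g(\xi)-g(\xi^{\oplus T})|\le8\sqrt{k\delta}$ for all fixed nonnegative $v_i$.

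*Choice of scales.* Call $j\in[k]$ *full* if more than $m$ of the entries $v_{1j},\dots,v_{dj}$ are positive. For full $j$, continuity gives $\sigma_j>0$ with $\sum_i\min\{v_{ij}/\sigma_j,1\}^2=m$. Absorbing these scales into $f$, we assume $\sigma_j=1$.

Let $H$ be the set of $i$ such that $v_{ij}\ge1$ for some full $j$, or $v_{ij}>0$ for some $j$ that is not full. Then
$$|H|\le km,\qquad\sum_{i\notin H}v_{ij}^2\le m\quad\text{for all }j.\tag{5}$$
Flipping a fixed set of bits preserves the uniform distribution. By the triangle inequality, we may therefore treat $T\cap H$ and $T\setminus H$ separately.

*Large weights.* Since $g$ is monotone, $\mathbb E|g(\xi)-g(\xi^{\oplus\{i\}})|=2\hat g(i)$. Flipping one bit at a time and using $\sum_i\hat g(i)^2\le1/4$, we get
$$\mathbb E|g(\xi)-g(\xi^{\oplus(T\cap H)})|\le2\delta\sum_{i\in H}\hat g(i)\le\delta\sqrt{|H|}\le\sqrt{k\delta}.\tag{6}$$

*Small weights.* Let $R=T\setminus H$, and put
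$$S=\sum_{i\notin R}\xi_iv_i,\qquad A=\sum_{i\in R}\xi_iv_i,\qquad A'=\sum_{i\in R}(1-\xi_i)v_i,\qquad a_j=|A_j-A_j'|.$$
Both $A$ and $A'$ lie between $B\triangleq A\wedge A'$ and $B+a$. Hence
$$|g(\xi)-g(\xi^{\oplus R})|\le f(B+S+a)-f(B+S).$$
Note that $a_j=0$ unless $j$ is full. By (5),
$$\mathbb E\,a_j^2=\mathbb E\sum_{i\in R}v_{ij}^2\le\delta m=1,$$
so $\mathbb E\,\Phi(a)\le(\sum_j\mathbb E(1+a_j)^2)^{1/2}\le2\sqrt k$.

By Markov's inequality, with probability at least $1-2k\delta$ we have $\sum_{i\in R}v_{ij}^2\le m/2$ for all $j$. On this event, $\sum_{i\notin R}\min\{v_{ij},1\}^2\ge m/2$ for every full $j$. Condition on $R$ and $(\xi_i)_{i\in R}$, which determine $B$ and $a$, and apply Lemma 1 to $f(B+\cdot)$. This gives
$$\mathbb E|g(\xi)-g(\xi^{\oplus R})|\le2k\delta+\sqrt{10\delta}\;\mathbb E\,\Phi(a)\le\Big(\frac14+2\sqrt{10}\Big)\sqrt{k\delta}.$$
Adding (6) completes the proof, since $5/4+2\sqrt{10}<8$. ∎

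**Remark 2.** Linearity was used only to obtain nonnegative vectors $v_i$. Theorems 1 and 2 therefore hold for $f(\sum_i\phi_i(x_i))$ with arbitrary nondecreasing $\phi_i:\mathbb R\to\mathbb R^k$, at most $s$ of which are nonconstant. The class $\mathcal F_{d,k,d}$ itself contains every $[0,1]$-valued layered network with nonnegative weights, nondecreasing activations and $k$ units in its first layer, regardless of depth.

## 4 Estimation Guarantees for the MMI Model

The estimator selects coordinates, discretizes them, and fits interactions of order at most $D$. The passage from noise stability to low-degree regression is due to [19], and to [4] for product distributions. Discretization at sample points is used in [14], and selection by estimated influences in [2].

---
**Algorithm 1** Low-Order MMI Regression

**Require:** Positive integers $s,D,L,n_1,n_2$, and $2n_1+L+n_2$ samples

**Ensure:** A function $\hat F:\mathbb R^d\to[0,1]$

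1. Group $2n_1$ samples into pairs $(X,Y),(X',Y')$. For each $i\in[d]$, let $\hat\kappa_i$ be the average of $(Y-Y')\,\mathrm{sign}(X_i-X'_i)$ over the pairs. Let $I$ index the $s$ largest values.
2. Take $L$ new samples. For each $i\in I$, their $i$th coordinates divide $\mathbb R$ into at most $2L+1$ *cells*: the points themselves and the remaining open intervals.
3. Let $V$ be the span of the functions $\prod_{i\in U}\mathbf 1\{x_i\in J_i\}$, where $U\subseteq I$, $|U|\le D$, and $J_i$ is a cell of coordinate $i$.
4. Compute a least squares fit in $V$ on the last $n_2$ samples. Return it, clipped to $[0,1]$.
---

The space $V$ is spanned by at most $M\triangleq(1+s(2L+1))^D$ functions.

**Theorem 4.** *For an absolute constant $C_0$, the output of Algorithm 1 under model (1) satisfies*
$$\mathbb E\|\hat F-F^\star\|_2^2\le56\sqrt{\frac kD}+8s\sqrt{\frac{2\log(2d)}{n_1}}+\frac{4s}L+C_0\frac{M(1+\log n_2)}{n_2}.$$

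Each term comes from one of the next four lemmas. Let $F^\star=\sum_{U\subseteq[d]}F_U$ be the Hoeffding decomposition [21, Section 8.3], in which the $F_U$ are orthogonal and $F_U$ depends only on the coordinates in $U$. Write $F^{\le D}=\sum_{|U|\le D}F_U$.

**Lemma 2.** *For every integer $D\ge1$, we have $\|F^\star-F^{\le D}\|_2^2\le7\sqrt{k/D}$.*

For a $1$-Lipschitz transfer function, the Efron–Stein inequality already gives a bound of this type in terms of $\sum_{i,j}\beta_{ij}^2\mathrm{Var}(X_i)$. Lemma 2 involves no such scale.

**Lemma 3.** *Let $\nu_i=\mathbb E\,\mathrm{Var}(F^\star(X)\mid X_{-i})$. Then $\mathbb E\sum_{i\notin I}\nu_i\le s\sqrt{2\log(2d)/n_1}$.*

**Lemma 4.** *Fix $i$, and let $C_i$ be the cell containing $X_i$. Averaged over the samples in Step 2, $\mathbb E\,\mathrm{Var}(F^\star(X)\mid X_{-i},C_i)\le1/(2L)$.*

**Lemma 5** (From Theorem 11.3 of [13])**.** *Let $Y\in[0,1]$ and $F^\star(X)=\mathbb E[Y\mid X]$. Let $V$ be a fixed linear space of functions of dimension at most $M$. The least squares fit in $V$ on $n$ i.i.d. samples, clipped to $[0,1]$, satisfies*
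$$\mathbb E\|\hat F-F^\star\|_2^2\le C_0\frac{M(1+\log n)}n+8\inf_{g\in V}\|g-F^\star\|_2^2.$$

*Proof of Theorem 4.* Condition on Steps 1 and 2, and let $\Pi$ denote conditional expectation given $(C_i)_{i\in I}$. By independence, $\Pi F_U$ depends only on the cells $C_i$ with $i\in U\cap I$. Hence $\Pi F^{\le D}\in V$. Since $\Pi$ is an orthogonal projection,
$$\|F^\star-\Pi F^{\le D}\|_2^2\le\|F^\star-\Pi F^\star\|_2^2+\|F^\star-F^{\le D}\|_2^2.$$
Given the cells, the coordinates of $X$ remain independent. The Efron–Stein inequality, applied conditionally, gives
$$\|F^\star-\Pi F^\star\|_2^2\le\sum_{i\notin I}\nu_i+\sum_{i\in I}\mathbb E\,\mathrm{Var}(F^\star(X)\mid X_{-i},C_i).$$
Apply Lemma 5 with $g=\Pi F^{\le D}$. The set $I$ is independent of the samples in Step 2, so averaging over Steps 1 and 2 and using Lemmas 2–4 gives the stated bound. ∎

*Proof of Theorem 1.* Each term in Theorem 4 is at most $\epsilon/4$ for suitable
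$$D=O(k/\epsilon^2),\qquad n_1=O(s^2\epsilon^{-2}\log(2d)),\qquad L=O(s/\epsilon),\qquad n_2=O(M^2/\epsilon^2).$$
Since $s/\epsilon\ge2$, we have $M=(s/\epsilon)^{O(k/\epsilon^2)}$. Step 1 takes $O(dn_1)$ operations. The other steps take a number of operations polynomial in $M$ and $n_2$. ∎

## 5 Lower Bounds

Both parts of Theorem 3 use two indices to hide a function in each of $r=\lfloor k/2\rfloor$ blocks of covariates. A sensitive monotone function then combines the blocks. Blais et al. [3] use this kind of amplification for monotone Boolean functions. The combining function is Talagrand's [25], whose noise sensitivity was analyzed by Mossel and O'Donnell [20].

Identify $G:\{-1,1\}^r\to\{0,1\}$ with its multilinear extension $\sum_U\hat G_U\prod_{l\in U}z_l$. The extension maps $[-1,1]^r$ to $[0,1]$, and it is monotone there if $G$ is. Let $\Psi(\rho)\triangleq\sum_U\hat G_U^2\rho^{|U|}$. If $(Z_l,Z'_l)_{l\le r}$ are independent pairs of mean-zero variables in $[-1,1]$ with $\mathbb EZ_lZ_l'=\rho$, then expanding the product gives
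$$\mathbb E[G(Z)G(Z')]=\Psi(\rho).\tag{7}$$

**Lemma 6.** *For every $r\ge1$ there is a monotone $G:\{-1,1\}^r\to\{0,1\}$ such that $|\Psi'|\le\sqrt r/4$ on $[-1,1]$ and $\Psi'\ge c\sqrt r$ on $[1-\frac1{2\sqrt r},1]$. In particular,*
$$\Psi(1)-\Psi(1-\gamma)\ge c\min\{1,\gamma\sqrt r\}\qquad\text{for }\gamma\in[0,1].\tag{8}$$

**Lemma 7.** *For integers $1\le\lambda<q$, there is $p\in(0,1)$ such that $N\sim\mathrm{Binom}(q,p)$ satisfies $\mathbb P(N>\lambda)=\mathbb P(N<\lambda)$ and $\mathbb P(N=\lambda)\ge c/\sqrt\lambda$.*

**Lemma 8.** *Let $Z\sim\mathcal N(0,1)$. For every integer $D\ge1$ there is a smooth $h:\mathbb R\to[-1,1]$ with $|h'|\le3\sqrt D$, $\mathbb E\,h(Z)^2\ge c$, and $\mathbb E[h(Z)Z^j]=0$ for all integers $0\le j<D$.*

Below, $G$ is the function from Lemma 6, and $x_{[1]},\dots,x_{[r]}$ are disjoint blocks of $q$ coordinates of $x$.

*Proof of the lower bound in Theorem 2.* Take $r=k$ and $q$ odd, and apply $G$ to the majorities of the blocks. By Sheppard's formula [21, Chapter 5], the correlation between a majority and its noisy copy tends to $1-\frac2\pi\arccos(1-\delta)$ as $q\to\infty$. For large $q$, it therefore equals $1-\gamma$ with $\sqrt\delta/2\le\gamma\le1$. By (7) and (8),
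$$\mathrm{NS}_\delta(F)=2\big(\Psi(1)-\Psi(1-\gamma)\big)\ge c\min\{1,\sqrt{k\delta}\}.\qquad∎$$

*Proof of Theorem 3(a).* Let $r=\lfloor k/2\rfloor$, $q=\lfloor s/r\rfloor$ and $\lambda=\lfloor c_1k/\epsilon^2\rfloor$. Here $c_1\le1$ is a small constant, and $\epsilon_0$ is then chosen small enough that $\lambda\ge1$. We have $q/\lambda\ge s\epsilon^2/k^2\ge\sqrt s$. Take $p$ from Lemma 7, and let $\gamma=\mathbb P(N=\lambda)$.

We use random labelings of a layer of the cube, a classical source of hard monotone functions (see [5]). For $z\in\{0,1\}^q$, write $|z|=\sum_iz_i$. Given a labeling $\omega$ of the layer $\{|z|=\lambda\}$ by signs, let $g_\omega(z)=\omega(z)$ on the layer, and $g_\omega(z)=\mathrm{sign}(|z|-\lambda)$ elsewhere. Consider the two nonnegative forms
$$W(z)=\Big(\sum_i(1+2^{-i})z_i,\ \sum_i(1-2^{-i})z_i\Big).$$
If $W(z)\preceq W(z')$, then adding the coordinates gives $|z|\le|z'|$. Equality forces $W(z)=W(z')$ and hence $z=z'$. In either case $g_\omega(z)\le g_\omega(z')$. Thus $g_\omega$ is the composition of $W$ with the monotone function
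$$y\mapsto\max\big(\{-1\}\cup\{g_\omega(z):W(z)\preceq y\}\big).$$
It follows that for any labelings $\omega=(\omega_1,\dots,\omega_r)$,
$$F_\omega(x)\triangleq G\big(g_{\omega_1}(x_{[1]}),\dots,g_{\omega_r}(x_{[r]})\big)\in\mathcal F_{d,k,s}.$$

Choose all labels independently and uniformly, and let $\omega'$ be an independent copy of $\omega$. The pairs $(g_{\omega_l}(X_{[l]}),g_{\omega'_l}(X_{[l]}))$ are independent, with mean zero and correlation $1-\gamma$. By (7), (8) and Lemma 7,
$$\mathbb E_X\mathrm{Var}_\omega\big(F_\omega(X)\big)=\Psi(1)-\Psi(1-\gamma)\ge c\min\{1,\sqrt{r/\lambda}\}\ge2\epsilon,$$
provided $c_1$ and $\epsilon_0$ are small enough.

Given $n$ training points, call an independent point $X$ *seen* if one of its blocks lies in the layer and equals the same block of a training point. This has probability at most $rn/\binom q\lambda$. Condition on $X$ and the training covariates. If $X$ is not seen, then $F_\omega(X)$ and the training responses depend on disjoint sets of labels. Every prediction then has expected squared error at least $\mathrm{Var}_\omega(F_\omega(X))$.

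The risk averaged over $\omega$ is therefore at least $2\epsilon-rn/\binom q\lambda$. For this to be at most $\epsilon$, we need
$$n\ge\frac\epsilon k\binom q\lambda\ge s^{-1/4}s^{\lambda/2}\ge s^{\lambda/4}.\qquad∎$$

Part (b) places the hidden-direction method of Diakonikolas, Kane and Stewart [10] inside a monotone model. The final counting argument follows Szörényi [24].

*Proof of Theorem 3(b).* Let $r=\lfloor k/2\rfloor$ and $q=2\lfloor d/(2r)\rfloor$, so that $q\ge d/k\ge d^{7/8}$. Let $D=\lfloor c_2k/\epsilon^2\rfloor$ for a small constant $c_2\le1$. By choosing $\epsilon_0$ small, we ensure that $k\le D\le d^{1/4}$ and that $d$ exceeds any required constant.

*The functions.* Take $h$ from Lemma 8, let $K=3\sqrt D$, and define
$$g_0(y)=\max\{-1,\min\{1,Ky\}\},\qquad g(y,t)=g_0(y)+\tfrac12(1-K|y|)^+h(t).$$
The function $g$ is continuous with values in $[-1,1]$. For $0<|y|<1/K$ we have $\partial_yg\ge K/2\ge|\partial_tg|$, and both derivatives vanish for $|y|>1/K$. Hence $g$ is a monotone function of $(y+t,y-t)$.

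For $u\in\{-1,1\}^q$ with $\sum_iu_i=0$, let $y_l=\langle\mathbf 1,x_{[l]}\rangle/\sqrt q$ and $t_l^u=\langle u,x_{[l]}\rangle/\sqrt q$. Set
$$F_u(x)=G\big(g(y_1,t_1^u),\dots,g(y_r,t_r^u)\big),\qquad F_0(x)=G\big(g_0(y_1),\dots,g_0(y_r)\big).$$
The forms $y_l\pm t_l^u$ have nonnegative coefficients, so $F_u\in\mathcal F_{d,k,d}$.

There is a set $\mathcal U$ of $\lfloor e^{\sqrt q/8}\rfloor$ such vectors with $|\langle u,u'\rangle|/q\le q^{-1/4}$ for distinct $u,u'\in\mathcal U$. Indeed, sample vectors $u=(z,-z)$ with $z$ uniform on $\{-1,1\}^{q/2}$. By Hoeffding's inequality, each pair fails with probability at most $2e^{-\sqrt q/4}$, and a union bound applies.

*Correlations.* For $Z\sim\mathcal N(0,1)$, let $\rho_0=\mathbb E\,g_0(Z)^2$ and $\alpha=\frac14\mathbb E[((1-K|Z|)^+)^2]$. Then
$$\rho_0\ge1-\frac1K\ge1-\frac1{2\sqrt r},\qquad\frac cK\le\alpha\le\frac1K.$$
Under the Gaussian distribution, $y_l$ is independent of $(t_l^u,t_l^{u'})$. Also $\mathbb E\,g_0(Z)=\mathbb E\,h(Z)=0$. Writing $R_u=F_u-F_0$, we obtain from (7) that
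$$\langle R_u,R_{u'}\rangle=\Psi\big(\rho_0+\alpha\,\mathbb E[h(t_1^u)h(t_1^{u'})]\big)-\Psi(\rho_0).$$
For $u=u'$, Lemmas 6 and 8 give $\|R_u\|_2^2\ge c\sqrt{r/D}\ge3\epsilon$, provided $c_2$ is small enough.

The Hermite expansion of $h$ has no terms of degree below $D$, so $|\mathbb E[h(t_1^u)h(t_1^{u'})]|\le|\langle u,u'\rangle/q|^D$. For distinct $u,u'\in\mathcal U$, it follows that
$$|\langle R_u,R_{u'}\rangle|\le\frac{\sqrt r}{4K}\,q^{-D/4}\le\zeta\triangleq d^{-D/5}<\epsilon.$$
Therefore $\|F_u-F_{u'}\|_2^2>4\epsilon$, and no output has squared error at most $\epsilon$ for two members of the family.

*Queries.* Let $\tau=d^{-D/20}$, so that $\tau^2\ge8\zeta$. Let $\mathbb E_u$ and $\mathbb E_0$ denote expectations when $Y\in\{0,1\}$ has conditional mean $F_u$ and $F_0$. For a query $\phi$,
$$\mathbb E_u\phi-\mathbb E_0\phi=\langle\psi,R_u\rangle,\qquad\text{where }\psi=\phi(\cdot,1)-\phi(\cdot,0)\text{ and }\|\psi\|_2\le2.$$
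Suppose this difference exceeds $\tau$ in absolute value for exactly $b$ vectors $u\in\mathcal U$. Sum the corresponding $R_u$ with matching signs and apply the Cauchy–Schwarz inequality. This gives $b\tau\le2\sqrt{b+b^2\zeta}$, so $b\le8/\tau^2$.

Let the oracle return $\mathbb E_0\phi$ whenever this is within $\tau$ of the true value. Fix the internal randomness of an algorithm making $Q$ queries. For all but $8Q/\tau^2$ choices of $u$, the algorithm receives the same answers and returns the same output. Its success probability for uniform $u\in\mathcal U$ is thus at most $(8Q/\tau^2+1)/|\mathcal U|$. Success probability $2/3$ requires
$$Q\ge c\exp\big(d^{7/16}/8-d^{1/4}\log d\big)\ge\exp(d^{1/3}).$$
The same holds for every tolerance larger than $\tau$, which proves the claim. ∎

## 6 Conclusion

We have shown that monotone multi-index models with nonnegative index vectors are noise stable under every product distribution. This yields an estimator that needs neither sparsity nor smoothness, and whose exponent is optimal in the worst case.

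Several questions remain. Our estimator is not itself a monotone multi-index function, and we do not know whether such an output can be found in comparable time. The Bernoulli parameter in Theorem 3(a) depends on $s$, while for Gaussian covariates our lower bound covers only statistical query algorithms. Finally, we have not determined the best coefficient of $\log d$ in Theorem 1.

## 7 Deferred Proofs

*Proof of Lemma 2.* The Hoeffding decomposition satisfies $\mathbb E[F^\star(X)F^\star(\tilde X)]=\sum_U(1-\delta)^{|U|}\|F_U\|_2^2$. Since $F^\star$ takes values in $[0,1]$, Theorem 2 gives
$$2\sum_U\big(1-(1-\delta)^{|U|}\big)\|F_U\|_2^2=\mathbb E\big(F^\star(X)-F^\star(\tilde X)\big)^2\le8\sqrt{k\delta}.$$
Take $\delta=1/D$. For $|U|>D$ we have $1-(1-\delta)^{|U|}\ge1-1/e$, and $4/(1-1/e)<7$. ∎

*Proof of Lemma 3.* Let $\kappa_i=\mathbb E\hat\kappa_i$, and let $X^{(i)}$ be $X$ with $X_i$ replaced by $X_i'$. Using independence and then monotonicity,
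$$\kappa_i=\mathbb E\big[(F^\star(X)-F^\star(X^{(i)}))\,\mathrm{sign}(X_i-X_i')\big]=\mathbb E|F^\star(X)-F^\star(X^{(i)})|.$$
Hence $\nu_i=\frac12\mathbb E(F^\star(X)-F^\star(X^{(i)}))^2\le\kappa_i/2$, and at most $s$ of the $\kappa_i$ are nonzero.

Let $\eta=\max_i|\hat\kappa_i-\kappa_i|$. Suppose $i\notin I$ and $\kappa_i>0$. Then $I$ contains some $l$ with $\kappa_l=0$, so $\kappa_i\le\hat\kappa_i+\eta\le\hat\kappa_l+\eta\le2\eta$. Thus $\sum_{i\notin I}\nu_i\le s\eta$. Each $\hat\kappa_i$ is an average of $n_1$ independent variables in $[-1,1]$, so the sub-Gaussian maximal inequality gives $\mathbb E\eta\le\sqrt{2\log(2d)/n_1}$. ∎

*Proof of Lemma 4.* Fix $X_{-i}$. Then $F^\star(X)=\varphi(X_i)$ for a nondecreasing $\varphi:\mathbb R\to[0,1]$. Write $\varphi=\int_0^1\mathbf 1\{\varphi>t\}\,dt$. Since variance is convex, it suffices to prove the bound for the indicator of a half-line, with endpoint $\theta$ say.

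This indicator is constant on every cell, except possibly an open interval containing $\theta$. Suppose $X_i$ lies in such an interval, and consider $X_i$ together with the $L$ cut points. Among these $L+1$ i.i.d. points, $X_i$ is either the unique smallest in $[\theta,\infty)$ or the unique largest in $(-\infty,\theta)$. By exchangeability, this has probability at most $2/(L+1)$. The variance of an indicator is at most $1/4$, and the bound follows. ∎

*Proof of Lemma 6.* For any monotone $G$ with values in $\{0,1\}$, the derivative $\partial_lG$ takes values in $\{0,1/2\}$ on $\{-1,1\}^r$. Hence, for $|\rho|\le1$,
$$|\Psi'(\rho)|\le\sum_U|U|\hat G_U^2=\sum_l\mathbb E(\partial_lG)^2=\frac12\sum_l\hat G_{\{l\}}\le\frac{\sqrt r}4.\tag{9}$$

Let $x$ be uniform on $\{-1,1\}^r$, and let $y$ be its noisy copy at rate $1/\sqrt r$. We first find a monotone $G$ with
$$\Psi(1)-\Psi(1-1/\sqrt r)=\mathbb P\big(G(x)=1,\,G(y)=0\big)\ge c_0,\tag{10}$$
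where $c_0>0$ is absolute. For $r<4096$, take $G(x)=(1+x_1)/2$. Otherwise let $w=\lfloor\sqrt r\rfloor$, and let $G$ be the OR of a Poisson$(2^w)$ number of independent terms. Each term samples $w$ coordinates uniformly with replacement, and requires all of them to equal $1$.

Let $p_x$, $p_y$ and $p_{xy}$ be the fractions of coordinates equal to $1$ in $x$, in $y$, and in both. Given $x$ and $y$, the number of terms satisfied by $y$ and the number satisfied by $x$ but not $y$ are independent Poisson variables. Therefore
$$\mathbb P\big(G(x)=1,\,G(y)=0\mid x,y\big)=e^{-(2p_y)^w}\Big(1-e^{-[(2p_x)^w-(2p_{xy})^w]}\Big).$$
The variable $r(p_x-p_{xy})$ is binomial with mean $\sqrt r/4\ge16$. By Chebyshev's inequality, each of the events
$$p_x\ge\frac12-\frac1{\sqrt r},\qquad p_y\le\frac12+\frac1{\sqrt r},\qquad p_x-p_{xy}\ge\frac1{8\sqrt r}$$
has probability at least $3/4$. With probability at least $1/4$ they all hold, and then $(2p_x)^w\ge e^{-4}$, $(2p_y)^w\le e^2$ and $(p_{xy}/p_x)^w\le e^{-1/16}$. Thus (10) holds on average over $G$, and so for some $G$.

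By (10), $\sum_U\hat G_U^2\min\{1,|U|/\sqrt r\}\ge c_0$. By (9), sets with $|U|>\sqrt r/c_0$ contribute at most $c_0/4$ to this sum. Hence
$$\sum_{|U|\le\sqrt r/c_0}|U|\hat G_U^2\ge\tfrac34c_0\sqrt r.$$
For these sets and $\rho\in[1-\frac1{2\sqrt r},1]$, we have $\rho^{|U|-1}\ge e^{-1/c_0}$. This proves the lower bound on $\Psi'$. Integrating it gives (8), since $\Psi$ is nondecreasing on $[0,1]$. ∎

*Proof of Lemma 7.* By continuity, some $p\in(0,1)$ makes the two tails equal. Then $\lambda$ is a median of $N$, so $|qp-\lambda|\le\sqrt{\mathrm{Var}(N)}\le\sqrt{qp}$. It follows that $\mathrm{Var}(N)\le qp\le3\lambda$. By Chebyshev's inequality, some integer $t$ has $\mathbb P(N=t)\ge c/\sqrt\lambda$.

The binomial distribution is log-concave, so $\mathbb P(N=j)/\mathbb P(N\ge j)$ is nondecreasing in $j$. If $t\le\lambda$, this gives
$$\mathbb P(N=\lambda)\ge\mathbb P(N\ge\lambda)\,\mathbb P(N=t)\ge\tfrac12\mathbb P(N=t).$$
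If $t>\lambda$, apply the same argument to $q-N$. ∎

*Proof of Lemma 8.* Let $z_b=(b-D/2)/\sqrt D$ for $0\le b\le D$, and let $V=z_B$ with $B\sim\mathrm{Binom}(D,1/2)$ independent of $Z$. Define
$$A(z)=e^{z^2/2}\,\mathbb E\,e^{-(z-V)^2}=\mathbb E\,e^{V^2-(z-2V)^2/2},\qquad h(z)=\tfrac12\cos(\pi\sqrt D\,z)A(z).$$
Hoeffding's lemma gives $\mathbb E\,e^{tV}\le e^{t^2/8}$, so
$$\mathbb E\,e^{V^2}=\mathbb E\,e^{\sqrt2ZV}\le\mathbb E\,e^{Z^2/4}=\sqrt2.$$
The second expression for $A$ now shows that $0<A\le\sqrt2$ and $|A'|\le\sqrt2$. Hence $|h|\le1$ and $|h'|\le(\pi\sqrt D+1)/\sqrt2\le3\sqrt D$. By Jensen's inequality, $A(z)\ge e^{-z^2/2-1/4}$. Thus $\mathbb E\,h(Z)^2$ is at least a constant times $\int_{-1}^1\cos^2(\pi\sqrt D\,z)\,dz$, and this integral exceeds $1/2$.

Finally, let $\psi(y)=\cos(\pi\sqrt D\,y-\pi D/2)\,e^{-y^2}$. Then $\psi(z-z_b)=(-1)^b\cos(\pi\sqrt D\,z)\,e^{-(z-z_b)^2}$, and so
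$$\int z^jh(z)e^{-z^2/2}\,dz=2^{-D-1}\int\psi(y)\sum_{b=0}^D(-1)^b\binom Db(y+z_b)^j\,dy.$$
The inner sum is a $D$th finite difference of a polynomial of degree $j$ in $b$. It vanishes for $j<D$. ∎
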